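# Estimating the signal rate of an abundant regression from a sample of its predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The signal rate $R^2/(1-R^2)$ measures how much information a set of predictors carries about a response. We determine when it can be estimated for a normal regression with $m$ predictors, given $n$ observations on the response and on only $p$ of the predictors, chosen at random. The correlations are unknown and are restricted only by a lower bound on the conditional covariance matrix of the predictors. Let $D$ be the effective number of predictors that share the signal. When at least half of the predictors are unmeasured, estimation with vanishing relative error is possible if and only if $m=o(\min\{p\log D,\ n\log^2 n\})$. When $m$ is of larger order than this minimum, no test can separate $R^2$ near zero from $R^2$ near one.

**AMS 2000 subject classifications:** Primary 62J05; secondary 62C20, 62H12.

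**Keywords and phrases:** Abundant regression, explained variance, inverse regression, minimax estimation, unseen species.

## 1. Introduction

Let a response $Y$ and a vector $X$ of $m$ predictors $X^{(1)},\dots,X^{(m)}$ have a nonsingular normal distribution. Then

$$Y=\mu_Y+\beta^T(X-\mu_X)+\epsilon, \tag{1}$$

with $\epsilon\sim N(0,\sigma_\epsilon^2)$ independent of $X$. Write $\sigma_Y^2=\operatorname{var}(Y)$, $\sigma_{XY}=\operatorname{cov}(X,Y)$, $\Sigma=\operatorname{var}(X)$ and $\Delta=\operatorname{var}(X|Y)$. If $R^2$ is the squared population multiple correlation, the signal rate is

$$h=\frac{\sigma_{XY}^T\Delta^{-1}\sigma_{XY}}{\sigma_Y^2}=\frac{R^2}{1-R^2}=\frac{\sigma_Y^2}{\sigma_\epsilon^2}-1. \tag{2}$$

Cook, Forzani and Rothman (2013) call a regression abundant if $h$ diverges as predictors are added, and they showed that abundance can compensate for a small sample in prediction. To judge whether a set of absorbance spectra had this property, they plotted a least squares estimate of $h$ against the number of wavelengths entered. Such a plot must stop before that number reaches the sample size, and it does not cover predictors that were never recorded. The same obstacles arise in neuroscience, where $h/\sigma_Y^2$ is the linear Fisher information of a population of neurons. Whether it saturates in large populations has been studied by fitting parametric curves to recorded subpopulations (Moreno-Bote et al., 2014; Kafashan et al., 2021).

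The case in which all predictors are measured has received considerable attention. Dicker (2014) gave moment estimators of $\sigma_\epsilon^2$ for known or suitably structured $\Sigma$. For unknown $\Sigma$, Verzelen and Gassiat (2018) ruled out consistent estimation of $R^2$ when $m\ge n^{1+c}$, and Kong and Valiant (2018) showed that it is nevertheless possible with $n=o(m)$. The bounds of Kong and Valiant are additive and deteriorate with the largest eigenvalue of $\Sigma$. In the abundant regressions considered here that eigenvalue diverges and $\sigma_\epsilon^2/\sigma_Y^2$ vanishes, so relative accuracy is needed.

Unmeasured predictors bring to mind the unseen species problem (Good and Toulmin, 1956), in which a sample of size $p$ supports extrapolation to order $p\log p$ (Orlitsky, Suresh and Wu, 2016; Valiant and Valiant, 2016). Species counts are additive, however, whereas the contribution of a predictor depends on which others are present. For matrices, Chun, Chung and Lee (2025) estimated spectral moments from sampled rows and columns, and Ameli et al. (2025) extrapolated the spectrum of a submatrix using free probability. We are not aware of published work that determines when the signal rate of unmeasured, arbitrarily correlated predictors can be estimated.

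In this article we answer that question. Suppose that $p\le m/2$ randomly chosen predictors are measured on $n$ cases, and let $D$ be the effective number of relevant predictors defined in Section 2. Theorem 4.1 shows that $1+h$ can be estimated with vanishing relative error if and only if

$$\Lambda=\frac{\min\{p\log D,\ n\log^2n\}}{m}\longrightarrow\infty. \tag{3}$$

Thus a signal carried by a few predictors permits no extrapolation, and one spread over $D$ predictors permits extrapolation by any factor of smaller order than $\log D$. The limits imposed by cases and by predictors do not compound. Theorem 3.1 treats $p=m$, where no condition on the coefficients is needed.

Several of our tools are borrowed. Removing bias by combining subsamples of different sizes is the generalized jackknife, studied by Jiao and Han (2020) and, for covariance functionals, by Koltchinskii (2022). Extrapolating in the amount of noise recalls Cook and Stefanski (1994), and stability bounds for extrapolation in a ridge penalty appear in arXiv:2612.50236. Chebyshev approximation and moment matching are standard in functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Kong and Valiant, 2018; Wu and Yang, 2019). The main additional ingredients are a dimension-free expansion for regressions on random subsets (Proposition 4.1) and a pair of priors with explicit marginal likelihoods (Proposition 5.2).

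## 2. Preliminaries

We use $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute coordinate. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The data consist of a uniformly distributed subset $S^*$ of $\{1,\dots,m\}$ of size $p$, and $n\ge2$ independent copies of $(Y,X_{S^*})$. Fix a known $\tau\in(0,1/2]$, and let $\mathcal P_m(\tau)$ be the class of regressions (1) with

$$\max_j\Sigma_{jj}\le1,\qquad \Delta\succeq\tau I_m.$$

The first condition fixes the scale. The second says that each predictor contains some independent noise. The eigenvalues of $\Delta$ and $\Sigma$, and the signal rate, may be of order $m$.

Let $\beta_\lambda=(\Sigma+\lambda I)^{-1}\sigma_{XY}$ be the population ridge coefficients. The subclass $\mathcal P_m(\tau,D)$ is defined by

$$\sup_{\lambda\ge0}\|\beta_\lambda\|_\infty^2\le\sigma_\epsilon^2/D. \tag{4}$$

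Deleting any one predictor then increases the residual variance by a fraction at most $1/D$, so $D$ acts as an effective number of relevant predictors.

Given an estimator $\hat\sigma_\epsilon^2$ and the sample variance $\hat\sigma_Y^2$, put $\hat h=\hat\sigma_Y^2/\hat\sigma_\epsilon^2-1$ if $0<\hat\sigma_\epsilon^2\le\hat\sigma_Y^2$, and $\hat h=0$ otherwise. Upper bounds are stated for the relative loss

$$L=\min\{1,\ |(1+h)/(1+\hat h)-1|\}.$$

Lower bounds are stated for $|\hat R^2-R^2|$, which is at most $L$ when $\hat R^2=\hat h/(1+\hat h)$.

Our estimators are built from the ridge criterion. For a subset $S$ and $z\ge\tau$, let

$$F_S(z)=\min_b\{\operatorname{var}(Y-b^TX_S)+(z-\tau)|b|^2\}. \tag{5}$$

We write $F$ when $S$ contains all predictors, so that $F(\tau)=\sigma_\epsilon^2$.

**Lemma 2.1.** *For a regression in $\mathcal P_m(\tau)$ there are vectors $u,w_1,\dots,w_m$ with $|w_j|\le1$ such that*

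$$F_S(z)=u^T(I+A_S/z)^{-1}u,\qquad A_S=\sum_{j\in S}w_jw_j^T.$$

*With $A=\sum_{j\le m}w_jw_j^T$, the $j$th coordinate of $\beta_{z-\tau}$ is $w_j^T(A+zI)^{-1}u$. Moreover, $\tau|\beta_\lambda|^2\le\sigma_\epsilon^2$ for all $\lambda\ge0$.*

It follows that $F_S(z)$ is nondecreasing and $F_S(z)/z$ is nonincreasing. Since $\beta^T\Sigma\beta=h\sigma_\epsilon^2$, it follows also that $\|\Sigma\|\ge\tau h$. The next lemma gives two settings in which (4) is easily checked.

**Lemma 2.2.** *(a) For a regression in $\mathcal P_m(\tau)$ with $\Delta\propto I_m$ and $\sigma_{XY}\neq0$, condition (4) holds with $D=\tau|\sigma_{XY}|^2/\|\sigma_{XY}\|_\infty^2$.*

*(b) Fix any $\Sigma$ and give the coordinates of $\beta\ne0$ independent symmetric signs. With probability at least $1-2/m$, condition (4) holds with $D=\sigma_\epsilon^2/(6\|\beta\|_\infty^2\log m)$.*

## 3. Regressions with every predictor measured

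### 3.1. Two extrapolation rules

For distinct nodes $\theta_0,\dots,\theta_k$ in $[1,2]$, the weights

$$c_j=\prod_{l\ne j}\frac{\theta_l}{\theta_l-\theta_j} \tag{6}$$

satisfy $\sum_jc_jP(\theta_j)=P(0)$ for every polynomial $P$ of degree at most $k$. We use them to remove bias.

The second rule passes from large penalties to a small one. For $\tau\le\zeta\le Z/2$, let $z_i=Z(1+i/k)$ for $i=0,\dots,k$, and define

$$G(z)=(\sqrt{2Z}+\sqrt z)^{2k+2}+(\sqrt{2Z}-\sqrt z)^{2k+2},\qquad d_i=\frac{\zeta\,G(z_i)}{z_i\,G(\zeta)}\prod_{l\ne i}\frac{z_l-\zeta}{z_l-z_i}. \tag{7}$$

**Lemma 3.1.** *If random variables $\tilde F_i$ satisfy $\mathrm E|\tilde F_i/F_S(z_i)-1|\le\eta$ for $i=0,\dots,k$, then*

$$\mathrm E\Big|\frac{\sum_id_i\tilde F_i}{F_S(\zeta)}-1\Big|\le2e^{-k\sqrt{\zeta/Z}}+C^k\eta.$$

### 3.2. Estimating the ridge criterion

Let $F_{S,N}(z)$ be (5) with the variance replaced by the unbiased sample variance of the first $N+1$ cases. Given $|S|\le p$ and $\zeta\ge\tau$, set

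$$k=\lceil c_0\log n\rceil,\qquad Z=C_0\max(\zeta,p/n),\qquad N_j=n-1-j\Big\lfloor\frac{n-1}{2k}\Big\rfloor,$$

for absolute constants $c_0$ and $C_0$. Using (6) with $\theta_j=(n-1)/N_j$, define

$$\hat F_S(\zeta)=\sum_{i,j=0}^kd_ic_jF_{S,N_j}(z_i). \tag{8}$$

If $n$ is below a suitable absolute constant, put $\hat F_S=0$.

**Proposition 3.1.** *The constants $c_0$ and $C_0$ can be chosen so that, throughout $\mathcal P_m(\tau)$,*

$$\mathrm E|\hat F_S(\zeta)/F_S(\zeta)-1|\le C\exp\{-c\min(1,\zeta n/p)^{1/2}\log n\}.$$

Taking all predictors and $\zeta=\tau$ gives an estimator of $\sigma_\epsilon^2$.

**Theorem 3.1.** *Let $p=m$.*

*(a) The estimator $\hat\sigma_\epsilon^2=\hat F(\tau)$ satisfies*

$$\sup_{\mathcal P_m(\tau)}\mathrm EL\le C\exp\{-c\min(1,\tau n/m)^{1/2}\log n\}.$$

*(b) If $m\to\infty$ and $n\log^2n/m\to\Lambda_0\in(0,\infty)$, then*

$$\liminf\ \inf_{\hat R^2}\sup_{\mathcal P_m(\tau)}\mathrm E|\hat R^2-R^2|>0.$$

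*When $\tau\Lambda_0\ge1$, this limit is at least $c\exp(-C\sqrt{\tau\Lambda_0})$.*

Consistent estimation is therefore possible exactly when $m=o(n\log^2n)$, and the exponent $\sqrt{\tau\Lambda_0}$ has the right order.

A bound on $\Sigma$ can replace the bound on $\Delta$ if additive accuracy is enough. Suppose that $\sigma_Y^2=1$ and $\Sigma\succeq2\tau I$. Adding independent standard normal noise to $Y$ halves $R^2$ and makes $\Delta\succeq\tau I$, so part (a) applies.

## 4. Regressions with unmeasured predictors

### 4.1. Extrapolating in the fraction of predictors

Let $S$ contain each predictor independently with probability $r\le1/2$. For $q\le r$, form $S(q)$ by retaining each element of $S$ independently with probability $q/r$. By Lemma 2.1,

$$F_{S(q)}(qz)=u^T\{I+A_{S(q)}/(qz)\}^{-1}u.$$

This is a biased version of $F(z)$, since $A_{S(q)}/q$ has mean $A$. We compute it for several $q\le r$ and extrapolate to $q=1$. Let

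$$\theta_j=1+\frac j{2k},\qquad \frac1{q_j}=1+\theta_j\Big(\frac1r-1\Big),\qquad j=0,\dots,2k,$$

so that $r/2\le q_j\le r$, and let $c_j$ be the weights (6) for these nodes.

**Proposition 4.1.** *Assume that the regression is in $\mathcal P_m(\tau,D)$ and that $rz\ge40k$. Then $\mathrm EF_{S(q_j)}(q_jz)\le2F(z)$ for each $j$. Moreover, $\bar F(z)=\sum_jc_j\mathrm E\{F_{S(q_j)}(q_jz)\,|\,S\}$ satisfies*

$$\mathrm E|\bar F(z)/F(z)-1|\le\Big(\frac{Ck}{rz}\Big)^k+\frac{2kz}{\sqrt D}.$$

Neither $m$ nor the eigenvalues of $\Sigma$ appear in this bound. This is why the range of extrapolation is governed by $D$ rather than by the dimension.

### 4.2. The range of consistent estimation

With $\Lambda$ as in (3) and absolute constants $c_1$ and $C_1$, let

$$r=\frac p{2m},\qquad k=\lfloor c_1\Lambda m/p\rfloor,\qquad Z=C_1k/r.$$

Draw $M\sim\operatorname{Bin}(m,r)$. If $c_1\Lambda<1$ or $M>p$, put $\hat h=0$. Otherwise let $S$ be a uniformly chosen subset of $S^*$ of size $M$, and define

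$$\hat\sigma_\epsilon^2=\sum_{i=0}^k\sum_{j=0}^{2k}d_ic_j\,\mathrm E\{\hat F_{S(q_j)}(q_jz_i)\,|\,S,\text{data}\}. \tag{9}$$

Here $z_i$ and $d_i$ come from (7) with $\zeta=\tau$, and each $\hat F$ is (8) with its own tuning. The conditional expectation is a finite weighted average over subsets of $S$. The estimator is thus a linear combination of ridge criteria computed from subtables of the data.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and let $2\le D\le m^\alpha$.*

*(a) The constants $c_1$ and $C_1$ can be chosen so that, for all $n$, $p$, $m$ and $D$,*

$$\sup_{\mathcal P_m(\tau,D)}\mathrm EL\le C\exp(-c\sqrt{\tau\Lambda}).$$

*(b) If $m\to\infty$, $\Lambda$ is bounded, and either $p\le m/2$ or $D\to\infty$, then*

$$\liminf\ \inf_{\hat R^2}\sup_{\mathcal P_m(\tau,D)}\mathrm E|\hat R^2-R^2|>0.$$

*(c) Let $m\to\infty$ and $\Lambda\to0$, and fix $\varepsilon\in(0,1/2)$. For any tests of $R^2\le\varepsilon$ against $R^2\ge1-\varepsilon$ within $\mathcal P_m(\tau,D)$, the sum of the two maximal error probabilities has limit inferior at least one.*

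Suppose, for example, that $n\asymp p$ and that $D$ is a positive power of $m$. Then the signal rate of $m$ predictors can be learned from $p$ of them exactly when $m=o(p\log p)$. If $D$ is instead a power of $\log m$, the range shrinks to $o(p\log\log p)$. The sample size ceases to affect the range once $n\log^2n$ exceeds $p\log D$, which can happen with $n=o(p)$.

## 5. Indistinguishable regressions

The lower bounds come from two constructions. Call probability laws $\mathcal L_0$ and $\mathcal L_1$ for a real variable $s$ *matched* if they have finite second moments, put no mass on the integer multiples of $\pi$, and have characteristic functions that agree on $[-2,2]$. Write $\mathrm E_i$ for expectation under $\mathcal L_i$.

Call two sequences of priors *indistinguishable* if each gives $\mathcal P_m(\tau,D)$ probability tending to one, and the total variation distance between the marginal laws of the data tends to zero. In both propositions below, $m\to\infty$, $D\le m^\alpha$, and a matched pair is fixed.

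**Proposition 5.1.** *Fix $\kappa>0$. Suppose that $D\to\infty$ and $\kappa p\log D\le m/20$. For any $n$ there are indistinguishable priors such that, in probability under prior $i$,*

$$1-R^2\to\mathrm E_i\int_0^1\exp\{-\kappa s^2(1-t^{(1-\tau)/\tau})\}\,dt.$$

**Proposition 5.2.** *Fix $H>0$. Suppose that $n\log^2n/m\to\Lambda_0\in(0,\infty)$, and put $\kappa=(1-\tau)\log^22/(480\tau\Lambda_0)$. For any $p\le m$ there are indistinguishable priors such that, in probability under prior $i$,*

$$h\to H\,\mathrm E_i\{\kappa s^2/(1+\kappa s^2)\}.$$

The first construction hides the signal in predictors that are rarely sampled. The second hides it in directions of small variance.

## 6. Discussion

When predictors are entered in random order, the first $p$ are a uniform sample of the first $m$. Theorem 4.1 therefore says how far a plot of signal rate against number of predictors can be continued without a parametric model. Within the range (3), continued growth can be distinguished from saturation. Well beyond it, a regression with almost no signal can give the same data as one with $R^2$ near one.

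Our results locate the boundary, but the constants are large and we do not claim that (9) is practical at moderate sample sizes. Two questions remain open. We do not know whether (4) can be replaced by the same condition at $\lambda=0$ alone. Nor have we shown that the exponent $\sqrt\Lambda$ in Theorem 4.1(a) is sharp when $p\log D$ attains the minimum in (3).

## Appendix A: Preliminary results

**Interpolation weights.** If nodes $\theta_0,\dots,\theta_k\in[1,2]$ satisfy $|\theta_j-\theta_l|\ge|j-l|/(4k)$, then for $0\le\theta\le1$,

$$\sum_j\prod_{l\ne j}\Big|\frac{\theta_l-\theta}{\theta_l-\theta_j}\Big|\le\sum_j\frac{(8k)^k}{j!(k-j)!}=\frac{(16k)^k}{k!}\le(16e)^k. \tag{10}$$

**Gaussian matrices.** Let $\hat\Psi$ be the average of $N$ independent matrices $gg^T$, where $g\sim N(0,\Psi)$ and $\Psi\preceq I$. Koltchinskii and Lounici (2017) showed that, for $l\ge1$ and $\delta=(\operatorname{tr}\Psi+l)/N$, we have $\|\hat\Psi-\Psi\|\le C(\sqrt\delta+\delta)$ with probability at least $1-e^{-l}$. Integrating the tail gives

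$$(\mathrm E\|\hat\Psi-\Psi\|^l)^{1/l}\le C(\sqrt\delta+\delta). \tag{11}$$

Also, the singular values of an $N\times K$ standard normal matrix, $K\le N$, lie within $\sqrt K+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Polynomials in independent variables.** Let $\xi_1,\dots,\xi_m$ be independent, equal to $x$ with probability $q$ and to $0$ otherwise, and let $a=qx$. Put $\nabla_jg=g|_{\xi_j=x}-g|_{\xi_j=0}$. Let $g,f_1,\dots,f_m$ be vector-valued polynomials in $\xi$ of degree less than $k$, with $f_j$ free of $\xi_j$. Then

$$q(1-q)\sum_j\mathrm E|\nabla_jg|^2\le k\,\mathrm E|g|^2,\qquad \mathrm E\Big|\sum_j(\xi_j-a)f_j\Big|^2\le kax\sum_j\mathrm E|f_j|^2. \tag{12}$$

To see this, expand in the orthonormal basis of products, over sets $T$, of the standardized $\xi_j$. The left side of the first inequality weights each squared coefficient of $g$ by $|T|$. In the second, the coefficient of $T$ is a sum of $|T|\le k$ terms and $\operatorname{var}\xi_j\le ax$, so the Cauchy–Schwarz inequality applies.

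**Matched laws.** For a matched pair, let $\nu_{i,k}$ be the law of $\theta=\sin^2(s/k)$ under $\mathcal L_i$. A polynomial of degree $k$ in $\theta$ involves only frequencies of $s$ in $[-2,2]$. Hence $\nu_{0,k}$ and $\nu_{1,k}$ are laws on $(0,1]$ with the same first $k$ moments. Note also that $k^2\theta\le s^2$ and $k^2\theta\to s^2$.

**Lemma A.1.** *(a) There is a matched pair with $\mathrm E_0e^{-\eta s^2}>\mathrm E_1e^{-\eta s^2}$ for every $\eta>0$. For this pair and $0<\kappa\le1$,*

$$(\mathrm E_0-\mathrm E_1)(1+\kappa s^2)^{-1}\ge ce^{-5/\sqrt\kappa}.$$

*(b) For every $\varepsilon\in(0,1)$ there are a matched pair and $\kappa>0$ with $\mathcal L_0(\kappa s^2\le\varepsilon)\ge1-\varepsilon$ and $\mathcal L_1(\kappa s^2\ge1/\varepsilon)\ge1-\varepsilon$.*

*Proof.* (a) The density $\phi(s)\propto\{\sin(s/4)/s\}^4$ has a nonnegative Fourier transform supported in $[-1,1]$. Take the densities $\phi(s)(1\pm\cos4s)$. The transform of their difference is nonnegative, nonzero and supported in $3\le|\omega|\le5$. Both claims follow from Parseval's identity, since the transform of $e^{-\eta s^2}$ is positive and that of $(1+\kappa s^2)^{-1}$ is $\pi\kappa^{-1/2}e^{-|\omega|/\sqrt\kappa}$.

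(b) Let $\chi$ be a real Schwartz function whose transform equals one on $[-2,2]$. For $s_1\in(0,1)$, put $s_0=\varepsilon s_1$ and $\psi(s)=\chi(s-s_0)-\chi(s-s_1)$. Take

$$\mathcal L_0\propto\delta_{s_0}+\psi^-(s)\,ds,\qquad\mathcal L_1\propto\delta_{s_1}+\psi^+(s)\,ds.$$

The two measures have equal mass, and the transform of their difference vanishes on $[-2,2]$. Since $\int|\psi|\le s_1\int|\chi'|$, it suffices to take $s_1$ small and $\kappa=1/(\varepsilon s_1^2)$. □

**From variances to the signal rate.** Let $e_1=|\hat\sigma_\epsilon^2/\sigma_\epsilon^2-1|$ and $e_2=|\hat\sigma_Y^2/\sigma_Y^2-1|$. Considering separately whether $\max(e_1,e_2)\le1/2$ shows that $L\le2(e_1+e_2)$. Therefore

$$\mathrm EL\le2\mathrm Ee_1+Cn^{-1/2}. \tag{13}$$

## Appendix B: Proofs

*Proof of Lemma 2.1.* Subtract $\tau I_m$ from the predictor block of the joint covariance matrix. The Schur complement of $\sigma_Y^2$ in the result is $\Delta-\tau I\succeq0$. The result is therefore the Gram matrix of vectors $u,w_1,\dots,w_m$ with $|w_j|\le1$. The criterion in (5) becomes

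$$\Big|u-\sum_{j\in S}b_jw_j\Big|^2+z|b|^2,$$

whose minimum and minimizer are as stated. Taking $z=\tau$ and all predictors gives $\tau|\beta|^2\le\sigma_\epsilon^2$. Finally, $|\beta_\lambda|\le|\beta|$ because $\beta_\lambda=(\Sigma+\lambda I)^{-1}\Sigma\beta$. □

*Proof of Lemma 2.2.* In (a), $\beta_\lambda$ is proportional to $\sigma_{XY}$, so the claim follows from $\tau|\beta_\lambda|^2\le\sigma_\epsilon^2$.

In (b), let $P_l$ project onto the first $l$ eigenvectors of $\Sigma$. Summation by parts shows that $\beta_\lambda$ is a convex combination of $0,P_1\beta,\dots,P_m\beta$. The rows of $P_l$ have length at most one. By Hoeffding's inequality, each of the $m^2$ numbers $(P_l\beta)_j^2$ exceeds $6\|\beta\|_\infty^2\log m$ with probability at most $2m^{-3}$. □

*Proof of Lemma 3.1.* By Lemma 2.1, $F_S(z)=\int z(z+y)^{-1}\nu(dy)$ for a positive measure $\nu$ on $[0,\infty)$. The function $G$ is a polynomial of degree $k+1$. Let

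$$B(y)=\frac{G(-y)}{G(\zeta)}\prod_{i=0}^k\frac{z_i-\zeta}{z_i+y}.$$

Since $B(-\zeta)=1$ and $B$ is bounded at infinity, a partial fraction expansion gives

$$\frac{\zeta\{1-B(y)\}}{\zeta+y}=\sum_id_i\frac{z_i}{z_i+y}.$$

For $y\ge0$ we have $|G(-y)|\le2(2Z+y)^{k+1}$, and each factor of the product is at most $(2Z-\zeta)/(2Z+y)$. Hence

$$|B(y)|\le2\Big(\frac{\sqrt{2Z}-\sqrt\zeta}{\sqrt{2Z}+\sqrt\zeta}\Big)^{k+1}\le2e^{-k\sqrt{\zeta/Z}}.$$

Integrating against $\nu$ shows that $\sum_id_iF_S(z_i)$ approximates $F_S(\zeta)$ with at most this relative error.

Next, $G(z_i)/G(\zeta)\le4^{k+1}$ and $\zeta F_S(z_i)/z_i\le F_S(\zeta)$. With (10) these give $\sum_i|d_i|F_S(z_i)\le C^kF_S(\zeta)$, which accounts for the term $C^k\eta$. □

*Proof of Proposition 3.1.* Fix $z=z_i$ and $N=N_j$, and put $\lambda=z-\tau$. Taking $C_0\ge2$ ensures that $\lambda\ge Z/2$. Let $\Gamma$ be the covariance matrix of $(Y,X_S)$, let $\hat\Gamma$ be its estimator on $N$ degrees of freedom, and let $\Gamma_\lambda=\Gamma+\lambda\operatorname{diag}(0,I)$. Define

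$$\Psi=\Gamma_\lambda^{-1/2}\Gamma\Gamma_\lambda^{-1/2},\qquad\hat\Psi=\Gamma_\lambda^{-1/2}\hat\Gamma\Gamma_\lambda^{-1/2},\qquad\mathcal E=\hat\Psi-\Psi.$$

Then $\Psi\preceq I$. Writing $\Delta_S=\operatorname{var}(X_S|Y)$, block inversion gives

$$\operatorname{tr}\Psi=1+\operatorname{tr}\{\Delta_S(\Delta_S+\lambda I)^{-1}\}\le1+p/\lambda\le1+2n/C_0.$$

Let $\rho\le1/4$ be an absolute constant to be chosen. Since $N\ge(n-1)/2$, the bound (11) shows that, for large $C_0$ and $n$,

$$\mathrm E\|\mathcal E\|^l\le\rho^l\qquad(1\le l\le2k+2). \tag{14}$$

Let $v$ be the unit vector in the direction of $\Gamma_\lambda^{-1/2}(1,0,\dots,0)^T$, and let $\Pi=I-vv^T$. A change of variables in (5) gives

$$F_{S,N}(z)/F_S(z)=\min\{g^T(I+\mathcal E)g:\ v^Tg=1\}.$$

This ratio always lies in $[0,1+\|\mathcal E\|]$. When $\|\mathcal E\|<1$, the Schur complement formula shows that it equals $1+\sum_{l\ge1}\varphi_l$, where

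$$\varphi_l=(-1)^{l-1}v^T\mathcal E(\Pi\mathcal E)^{l-1}v,\qquad|\varphi_l|\le\|\mathcal E\|^l.$$

Treating $\|\mathcal E\|\le1/2$ and $\|\mathcal E\|>1/2$ separately, we obtain in all cases

$$\Big|F_{S,N}(z)/F_S(z)-1-\sum_{l=1}^k\varphi_l\Big|\le2(2\|\mathcal E\|)^{k+1}. \tag{15}$$

The matrix $\mathcal E$ is distributed as an average of $N$ independent centered matrices. Expand $\mathrm E\varphi_l$ and group the index tuples by their pattern of ties. Tuples without ties contribute zero, so $\mathrm E\varphi_l$ is a polynomial in $1/N$ of degree less than $l$ with no constant term. The weights $c_j$ therefore annihilate these means.

For the variances, write $\hat\Psi=N^{-1}\Psi^{1/2}U^TU\Psi^{1/2}$, where $U$ has independent standard normal entries. The gradient of $\varphi_l$ with respect to $U$ has length at most $2l\|\mathcal E\|^{l-1}(\|\hat\Psi\|/N)^{1/2}$. The Gaussian Poincaré inequality and (14) give $\operatorname{var}\varphi_l\le8l^2\rho^{2l-2}/N$. The standard deviations thus sum to at most $Cn^{-1/2}$.

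The nodes $(n-1)/N_j$ satisfy the spacing condition of (10). Combining (10), (14), (15) and Lemma 3.1,

$$\mathrm E|\hat F_S(\zeta)/F_S(\zeta)-1|\le2e^{-k\sqrt{\zeta/Z}}+C_*^k(\rho^k+n^{-1/2}),$$

where $C_*$ is absolute and does not depend on $\rho$. Choose $\rho\le1/(eC_*)$, then $C_0$, and then $c_0$ with $c_0\log C_*\le1/4$. Since $\zeta/Z=\min(1,\zeta n/p)/C_0$, the result follows. Small $n$ are covered by enlarging $C$. □

*Proof of Proposition 4.1.* Fix $q\in[r/2,r]$. Put $a=1/z$, $x=a/q$ and $\xi_j=x\,1\{j\in S(q)\}$. The $\xi_j$ are independent with mean $a$, and $kx\le2k/(rz)\le1/20$. Define

$$Q=(I+aA)^{-1},\qquad \Xi=\sum_j(\xi_j-a)w_jw_j^T,\qquad Q_\xi=\Big(I+\sum_j\xi_jw_jw_j^T\Big)^{-1},$$

and let $g_l=Q(\Xi Q)^lu$. The resolvent identity gives

$$F_{S(q)}(qz)=u^TQ_\xi u=F(z)+\sum_{l=1}^{2k-1}\psi_l+\mathcal R, \tag{16}$$

where $\psi_l=(-1)^lu^Tg_l$ and $\mathcal R=(\Xi g_{k-1})^TQ_\xi(\Xi g_{k-1})\ge0$.

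*The remainder.* Let $g$ be a vector-valued polynomial in $\xi$ of degree less than $k$, and set

$$\|g\|_*^2=\mathrm E\,g^TQ^{-1}g=\mathrm E|g|^2+a\sum_j\mathrm E(w_j^Tg)^2.$$

The variables $s_j=w_j^Tg|_{\xi_j=0}$ and $t_j=w_j^T\nabla_jg$ are free of $\xi_j$, and $w_j^Tg=s_j+\xi_jt_j/x$. Since $q\le1/2$, conditioning on $\xi_j=0$ and using the first part of (12) give

$$a\sum_j\mathrm Es_j^2\le2\|g\|_*^2,\qquad a\sum_j\mathrm Et_j^2\le2kx\|g\|_*^2. \tag{17}$$

Because $(\xi_j-a)\xi_j/x=(1-q)\xi_j$, we can write $\Xi g$ in two ways:

$$\Xi g=\sum_j(\xi_j-a)s_jw_j+(1-q)\sum_j\xi_jt_jw_j, \tag{18}$$

$$\Xi g=\sum_j(\xi_j-a)\{s_j+(1-q)t_j\}w_j+(1-q)\sum_jat_jw_j. \tag{19}$$

For any weights $\omega_j\ge0$,

$$\Big|\Big(I+\sum_j\omega_jw_jw_j^T\Big)^{-1/2}\sum_j\omega_jt_jw_j\Big|^2\le\sum_j\omega_jt_j^2.$$

Apply this to the second sum in (18) with $\omega_j=\xi_j$, and to the second sum in (19) with $\omega_j=a$. Bound the first sums by the second part of (12), using $Q_\xi\preceq I$ and $Q\preceq I$. With (17), we obtain

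$$\mathrm E(\Xi g)^TQ_\xi\Xi g\le8kx\|g\|_*^2,\qquad\|Q\Xi g\|_*^2=\mathrm E(\Xi g)^TQ\Xi g\le20kx\|g\|_*^2.$$

Now $g_l$ has degree at most $l$, $g_{l+1}=Q\Xi g_l$ and $\|g_0\|_*^2=F(z)$. Iteration gives

$$\mathrm E\mathcal R\le(20kx)^kF(z). \tag{20}$$

Using (16) and (20) with $k=1$, and noting that $\mathrm E\psi_1=0$, proves the first assertion.

*The leading terms.* Let $\gamma_j=\sqrt a\,w_j^TQu$ and $\Omega_{ij}=aw_i^TQw_j$. Then

$$\psi_l=\sum_{j_1,\dots,j_l}\gamma_{j_1}\Omega_{j_1j_2}\cdots\Omega_{j_{l-1}j_l}\gamma_{j_l}\prod_{i=1}^l(1-\xi_{j_i}/a).$$

Write $1/q-1=\theta(1/r-1)$. Given $S$, the $\xi_j$ are independent, and for integers $b\ge1$,

$$\mathrm E\{(1-\xi_j/a)^b\,|\,S\}=1-\frac{1\{j\in S\}}r\sum_{i=0}^{b-1}(1-1/q)^i.$$

This is a polynomial in $\theta$ of degree less than $b$. Its value at $\theta=0$ is $\chi_j=1-1\{j\in S\}/r$, whatever $b$ may be. Applying the weights (6) to $\mathrm E(\psi_l|S)$ therefore yields exactly

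$$U_l=\sum_{j_1,\dots,j_l}\gamma_{j_1}\Omega_{j_1j_2}\cdots\Omega_{j_{l-1}j_l}\gamma_{j_l}\prod_{j\in\{j_1,\dots,j_l\}}\chi_j,$$

where each distinct index occurs once in the last product.

The $\chi_j$ are independent and centered, with variance at most $1/r$. At most $l^l$ tuples share the same set of indices. Hence

$$\mathrm EU_l^2\le(l/r)^l\sum_{j_1,\dots,j_l}\gamma_{j_1}^2\Omega_{j_1j_2}^2\cdots\Omega_{j_{l-1}j_l}^2\gamma_{j_l}^2\le(l/r)^la^{l-1}|\gamma|^2\|\gamma\|_\infty^2.$$

The last step uses $0\preceq\Omega\preceq I$, which gives $\sum_j\Omega_{ij}^2\le\Omega_{ii}\le a$.

We have $|\gamma|^2=u^TQ(aA)Qu\le F(z)$. By Lemma 2.1, $\gamma=\sqrt z\,\beta_{z-\tau}$, so (4) gives $\|\gamma\|_\infty^2\le zF(z)/D$. As $la/r\le1$ for $l<2k$, it follows that $\mathrm E|U_l|\le zF(z)/\sqrt D$. Sum over $l$, and bound the weighted remainders by (10) and (20). □

*Proof of Proposition 5.1.* Let

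$$k=\lceil2\log_2D\rceil,\qquad K=\lceil\kappa k^2\rceil,\qquad J=\lceil D\log D\rceil.$$

Eventually $JK\le m$, and we form $J$ disjoint groups of $K$ predictors. Under prior $i$, draw $\theta_1,\dots,\theta_J$ independently from $\nu_{i,k}$. Declare each member of group $l$ active, independently, with probability $\theta_l$.

With independent standard normal variables $T_l$ and $e_j$, set $Y=J^{-1/2}\sum_lT_l$ and

$$X^{(j)}=\sqrt{1-\tau}\,T_l+\sqrt\tau\,e_j$$

for an active member of group $l$. Every other predictor is $X^{(j)}=e_j$. This regression is in $\mathcal P_m(\tau)$.

If group $l$ has $N_l$ active members and $b=(1-\tau)/\tau$, then

$$1-R^2=\sigma_\epsilon^2=\frac1J\sum_l\frac1{1+bN_l}=\frac1J\sum_l\int_0^1t^{bN_l}dt.$$

The summands are independent and bounded, and

$$\mathrm Et^{bN_l}=\mathrm E\{1-\theta_l(1-t^b)\}^K\to\mathrm E_ie^{-\kappa s^2(1-t^b)}.$$

This gives the stated limit, which is positive.

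The ridge coefficient of an active member of group $l$ is

$$\frac{J^{-1/2}\sqrt{1-\tau}}{\lambda+\tau+(1-\tau)N_l}\le J^{-1/2},$$

and all other coefficients vanish. Since $J/D\to\infty$, condition (4) holds with probability tending to one.

Given $S^*$, the law of the data depends only on which measured predictors are active. Suppose that no group has more than $k$ measured members. Then the law of this pattern depends only on the first $k$ moments of $\nu_{i,k}$, and so is the same under both priors. The probability that some group has more is eventually at most

$$J\binom Kk(p/m)^k\le J\Big(\frac{eKp}{km}\Big)^k\le J2^{-k},$$

which tends to zero. □

*Proof of Proposition 5.2.* Let

$$d=16n,\qquad J=\lfloor m/d\rfloor,\qquad k=\lceil2\log_2n\rceil,\qquad\delta=\frac{\tau}{\tau+(1-\tau)J}.$$

Then $\frac{15}{2}\delta k^2\to1/\kappa$.

Richter's (1957) theorem states that the integrals of $N$ integrable functions can be reproduced by a positive measure with at most $N$ atoms. Apply it to the law of $\gamma=\theta/8$ under each $\nu_{i,k}$, using the functions $1,\gamma,\dots,\gamma^k$ and $\gamma/(\gamma+15\delta/16)$. Pooling the atoms gives points $\gamma_1,\dots,\gamma_K\in(0,1/8]$, with $K\le2k+4$, and probability weights $\omega_{il}$ for $i=0,1$. These have the same first $k$ moments and satisfy

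$$\sum_l\omega_{il}\gamma_l=O(k^{-2}),\qquad\sum_l\frac{\omega_{il}\gamma_l}{\gamma_l+15\delta/16}\to\mathrm E_i\frac{\kappa s^2}{1+\kappa s^2}. \tag{21}$$

Put $\Theta=\operatorname{diag}(\gamma_l)$ and, under prior $i$, $b_l=(H\omega_{il}\gamma_l)^{1/2}$.

*The priors.* Given a $d\times K$ matrix $V$ with columns $v_l$, let $(Y,T)\in\mathbb R^{1+d}$ have density

$$\mathcal Z(V)^{-1}\exp\big[-\tfrac12\{Y^2+|T|^2+|\Theta^{-1/2}(V^TT-bY)|^2\}\big].$$

Its covariance matrix is at most $I$. For each coordinate $T_l$, create $J$ predictors $\sqrt{1-\tau}\,T_l+\sqrt\tau\,e_j$, where the $e_j$ are independent standard normal variables. Let the remaining predictors be independent standard normal noise. The regression is in $\mathcal P_m(\tau)$.

Give $V$ the prior density proportional to $\mathcal Z(V)^n\exp(-d\sum_l|v_l|^2/2)$. This prior is proper, because $\mathcal Z$ is bounded, and it is invariant under rotations of $\mathbb R^d$.

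*The marginal laws.* Let $y\in\mathbb R^n$ and $\mathbf T\in\mathbb R^{n\times d}$ hold $n$ copies of $(Y,T)$. The data are a randomized function of $(y,\mathbf T)$ that does not involve $V$ or $i$, so it suffices to compare the laws of this pair. The joint density of $(V,y,\mathbf T)$ is proportional to

$$\exp\Big[-\tfrac12\Big\{|y|^2+\operatorname{tr}(\mathbf T\mathbf T^T)+\sum_l\big(d|v_l|^2+|\mathbf Tv_l-b_ly|^2/\gamma_l\big)\Big\}\Big]. \tag{22}$$

Let $W=\mathbf T\mathbf T^T/d$. Integrating out the $v_l$ leaves a density proportional to

$$e^{-d\operatorname{tr}(W)/2}\prod_l\det(I+W/\gamma_l)^{-1/2}\exp\{-y^Tf_i(W)y/2\},$$

where

$$f_i(w)=1+H\sum_l\frac{\omega_{il}\gamma_l}{w+\gamma_l}.$$

Apart from normalization, only $f_i$ depends on $i$. For $w\ge1/4$ we have $\gamma_l/w\le1/2$. A geometric expansion and the matching moments give

$$|f_0(w)-f_1(w)|\le H2^{-k}\le H/n^2.$$

Let $\mathcal G=\{W\succeq I/4,\ |y|^2\le2n\}$. Given $V$, the component of $T$ orthogonal to the columns of $V$ is standard normal in dimension $d-K$, and $\operatorname{var}Y\le1$. The singular value bound of Appendix A therefore shows that $\mathcal G$ has probability tending to one under both priors.

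On $\mathcal G$ the ratio of the two marginal densities is a constant times $1+O(1/n)$. As both laws give $\mathcal G$ probability tending to one, the constant tends to one. The total variation distance thus tends to zero.

*The signal rate.* If $T$ were standard normal, its conditional law given the predictors would be $N(\mu,\delta I)$, with each coordinate of $\mu$ the same multiple of the sum of the corresponding $J$ predictors. Consequently the density of $Y$ given $X$ is proportional to

$$\exp\big[-\tfrac12\{Y^2+(V^T\mu-bY)^T(\Theta+\delta V^TV)^{-1}(V^T\mu-bY)\}\big]. \tag{23}$$

Reading off the coefficient of $Y^2$, and repeating the calculation with no predictors, we find

$$\sigma_\epsilon^{-2}=1+b^T(\Theta+\delta V^TV)^{-1}b,\qquad\sigma_Y^{-2}=1+b^T(\Theta+V^TV)^{-1}b. \tag{24}$$

Split $V=V_0+V_1$ into its projections on the null space and the row space of $\mathbf T$. By (22), given $(y,\mathbf T)$, the columns of $V_0$ are independent $N(0,I/d)$ vectors in a space of dimension $15d/16$. Hence

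$$\|V_0^TV_0-\tfrac{15}{16}I\|=o_p(1).$$

On $\mathcal G$, the conditional mean squared length of column $l$ of $V_1$ is

$$\frac{b_l^2}d\,y^TW(W+\gamma_lI)^{-2}y+\frac{\gamma_l}d\operatorname{tr}(W+\gamma_lI)^{-1}\le(H+1)\gamma_l.$$

Thus $\delta\|V_1\Theta^{-1/2}\|^2=O_p(\delta K)=o_p(1)$. It follows that $\Theta+\delta V^TV$ lies between $\{1\pm o_p(1)\}(\Theta+\frac{15}{16}\delta I)$ in the positive semidefinite order.

By (21) and (24), $\sigma_\epsilon^{-2}-1$ converges in probability to the stated limit. Since $|b|^2=O(k^{-2})$, we also have $\sigma_Y^2\to1$ in probability. This proves the claim about $h$.

*Condition (4).* Ridge coefficients are the regression coefficients obtained after adding independent noise of variance $\lambda$ to each predictor. Formula (23) continues to hold, with a different $\delta$ and a different multiple in $\mu$. Hence $\beta_\lambda$ vanishes on the noise predictors, is constant on each set of $J$ replicates, and has a vector of common values in $\operatorname{span}(V)$.

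Let $P$ project onto this span. Lemma 2.1 gives

$$\sup_\lambda\|\beta_\lambda\|_\infty^2\le\max_lP_{ll}\,\sigma_\epsilon^2/\tau.$$

The span is uniformly distributed, so each $P_{ll}$ is $\operatorname{Beta}\{K/2,(d-K)/2\}$. Chi-squared tail bounds give $\max_lP_{ll}=O_p(n^{-1}\log n)$. This is $o_p(m^{-\alpha})$, so (4) holds with probability tending to one. □

*Proof of Theorem 3.1.* Part (a) follows from Proposition 3.1 and (13).

For (b), we use the usual reduction to two priors. Suppose that priors are indistinguishable and that $R^2$ converges in probability to $\rho_i$ under prior $i$. Restricting estimators to $[0,1]$, the sum of their two Bayes risks is at least $|\rho_0-\rho_1|-o(1)$. The minimax risk is then at least $|\rho_0-\rho_1|/2-o(1)$.

Apply Proposition 5.2 with $H=1$ and the pair in Lemma A.1(a). The function $(1+y)^{-1}$ is a mixture of the functions $e^{-\eta y}$, so the two limits of $h$ differ. They lie in $[0,1]$, so the limits of $R^2$ differ by at least a quarter as much. If $\tau\Lambda_0\ge1$, then $\kappa\le1$ and $1/\kappa\le C\tau\Lambda_0$. The quantitative bound now follows from Lemma A.1(a). □

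*Proof of Theorem 4.1.* (a) Take $c_1\le1$. The bound is trivial for $c_1\Lambda<1$ once $C$ is large, so assume that $c_1\Lambda\ge1$. Put $t=m/p$. Then

$$k\ge c_1\Lambda t/2\ge t/2,\qquad Z=2C_1kt\le4C_1k^2,$$

$$k\le c_1\log D,\qquad k\le c_1n\log^2n/p.$$

Since $\Lambda\ge1$, we also have $\log D\le\log m\le3\log n$. These relations imply

$$D^{-1/2}\le e^{-k/(2c_1)},\qquad\min(1,kn/p)^{1/2}\log n\ge\frac k{3\sqrt{c_1}}. \tag{25}$$

For the analysis, let $S$ be a uniform subset of size $M$ even when $M>p$, and replace $\hat F_T$ by $F_T$ whenever $|T|>p$. Then $S$ includes each predictor independently with probability $r$. The estimator is changed only on the event $M>p$, which has probability at most $e^{-p/6}$.

Take $C_1\ge40$. Then Proposition 4.1 applies at every $z_i$, and $q_jz_i\ge k$. By Proposition 3.1, (25) and the first assertion of Proposition 4.1,

$$\mathrm E|\hat F_{S(q_j)}(q_jz_i)-F_{S(q_j)}(q_jz_i)|\le Ce^{-ck/\sqrt{c_1}}F(z_i).$$

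Combining this with (10) and the second assertion of Proposition 4.1, and then applying Lemma 3.1, gives

$$\mathrm E|\hat\sigma_\epsilon^2/\sigma_\epsilon^2-1|\le2e^{-k\sqrt{\tau/Z}}+C^k\big\{C_1^{-k}+C_1k^3e^{-k/(2c_1)}+e^{-ck/\sqrt{c_1}}\big\}.$$

Here $c$ and $C$ do not depend on $c_1$ or $C_1$. Choose $C_1$ large and then $c_1$ small, so that the second term is at most $e^{-k}$. Finally,

$$k\sqrt{\tau/Z}=\{\tau k/(2C_1t)\}^{1/2}\ge c\sqrt{\tau\Lambda}.$$

Each of $e^{-k}$, $e^{-p/6}$ and $n^{-1/2}$ is at most $Ce^{-c\sqrt\Lambda}$, because $k\ge c_1\Lambda/2$, $\Lambda\le p$ and $\Lambda\le3\log n$. The result follows from (13).

(b) It suffices to show that every subsequence has a further subsequence along which the risk stays away from zero. We may therefore assume one of three cases.

First, suppose that $n\log^2n/m$ is bounded. Additional observations cannot increase the minimax risk, so we may enlarge $n$ until this ratio converges to a positive number. Proposition 5.2 then applies as in the proof of Theorem 3.1.

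Second, suppose that $p\log D/m$ is bounded and $D\to\infty$. Apply Proposition 5.1 with a small $\kappa$ and the pair in Lemma A.1(a). The two limits of $R^2$ differ, and the reduction to two priors applies.

Third, suppose that $D$ is bounded and $p\le m/2$. Fix an integer $J\ge\sup D/\tau$. In the construction for Proposition 5.1, compare the regression with no active predictors to that with one active predictor in each of $J$ groups. Both are in $\mathcal P_m(\tau,D)$, and their values of $R^2$ are $0$ and $1-\tau$. With probability eventually at least $3^{-J}$, none of the $J$ predictors is measured, and the data then have the same law in both. The minimax risk is at least $3^{-J}(1-\tau)/2$.

(c) Passing to subsequences, we may assume that one of the two ratios in (3) tends to zero. Take the pair and the value of $\kappa$ from Lemma A.1(b), with a small $\varepsilon'$ in place of $\varepsilon$.

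If $p\log D/m\to0$, then $p/m\to0$. We may enlarge $D$, which shrinks the class, so that $D\to\infty$ while the ratio still tends to zero. The integral in Proposition 5.1 decreases from one to zero as $\kappa s^2$ increases from zero to infinity. The limits of $R^2$ therefore approach zero and one as $\varepsilon'\to0$.

If $n\log^2n/m\to0$, enlarge $n$ until the ratio converges to the value $\Lambda_0$ corresponding to $\kappa$. Use Proposition 5.2 with $H=(\varepsilon')^{-1/2}$. The limits of $h$ are at most $2\varepsilon'H$ and at least $(1-2\varepsilon')H$, respectively.

In either case, for small $\varepsilon'$, we have indistinguishable priors that concentrate on $R^2\le\varepsilon$ and on $R^2\ge1-\varepsilon$. The two average error probabilities of any test then sum to at least $1-o(1)$. □
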